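# Particle Filters with Poisson Resampling: The Price of Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson tree particle filter of Cąkała, Miasojedow and Niemiro, particles reproduce one at a time, so they can be handled in whatever order the processors deliver them. We determine what this freedom costs when the algorithm does not control the order. Suppose that the likelihood of the remaining observations varies with the current state by a factor of at most $R$, and that up to $L\ge2$ consecutive generations may be in progress at once. For small target errors, the least possible work exceeds that of the synchronised filter by a factor of order

$$L\log\left(1+R^2/L\right),$$

with absolute constants and for every time horizon. The lower bound holds for all unbiased branching rules, Poisson or not. The upper bound is attained by a new choice of Poisson intensities, which needs three shared counters per generation.

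## 1. Introduction

Particle filters give unbiased estimates of the likelihood of a state-space model, and particle MCMC is built on these estimates [1]. For a stable model with $m$ observations, relative error $\varepsilon$ is reached after $O(m^2/\varepsilon^2)$ simulated transitions [5]. This guarantee assumes that each generation is complete before it is resampled, so all processors wait for the slowest one.

Cąkała, Miasojedow and Niemiro [4] replace resampling by Poisson branching. Their Poisson Tree Particle Filter (PTPF) repeatedly takes one active particle and gives it a Poisson number of children, with an intensity computed from the history. To control the population, they keep the particles synchronised, either at every generation or at the ends of time strips. The particle cascade of Paige et al. [13] drops synchronisation altogether. It remains unbiased, but its authors observed that the population explodes under some orders of arrival, and their implementation randomises the order. In practice the order can depend on the particles themselves, because computing time can depend on the state [12].

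We ask how much additional work is unavoidable when the intensities are chosen as well as possible but the order is arbitrary. The answer is the factor displayed above. Asynchrony is therefore never free for large $R$, and with no restriction on the order and $R^2\asymp m$ it multiplies the work by a factor of order $m$. On the other hand, the factor never exceeds $R^2$. Synchronising less often than once in $R^2$ generations thus saves at most a constant factor in the worst case. We know of no earlier result that separates synchronous from asynchronous filtering or identifies the size of the gap.

Section 2 describes the models and Section 3 the filters and schedules. Section 4 contains the main theorem, the new rule and the lower bound. Section 5 gives consequences for particle MCMC. An example, the longer proofs and a comparison with other schemes are in the appendices. We work in discrete time, and $c,C$ denote positive absolute constants that may change from line to line.

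## 2. State-Space Models

Let $X_1,\dots,X_m$ be a hidden Markov chain with kernels $P_0,\dots,P_{m-1}$, started from a fictitious state $x_0$. The state space may depend on $t$. Given likelihood functions $\ell_t$, the posterior is

$$\pi(dx_{1:m})=\frac1z\prod_{t=1}^m P_{t-1}(x_{t-1},dx_t)\,\ell_t(x_t).$$

Define backwards

$$h_m=1,\qquad g_t=\ell_th_t,\qquad h_{t-1}(x)=\int g_t(x')\,P_{t-1}(x,dx').$$

Thus $g_t(x)$ is the likelihood of observations $t,\dots,m$ given $X_t=x$, and $z=h_0(x_0)$.

For $R\ge2$, let $\mathcal M(m,R)$ be the class of models with

$$0<\sup g_t\le R\inf g_t<\infty,\qquad t=1,\dots,m. \tag{1}$$

The usual strong mixing conditions $P_t(x,\cdot)\le aP_t(x',\cdot)$ and $\ell_t(x)\le b\,\ell_t(x')$ imply (1) with $R=ab$, for every $m$. Since $h_t$ is an average of $g_{t+1}$, condition (1) gives

$$\sup h_t\le\sup g_{t+1}\le R\inf h_t,\qquad 0\le t<m. \tag{2}$$

## 3. Poisson Tree Particle Filter with an Arbitrary Schedule

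A node $i$ has a generation $T_i$, a state $X_i$, a likelihood $W_i=\ell_{T_i}(X_i)$ and an inherited weight $U_i$. The states on its ancestral line are denoted by $X_{\mathrm{an}(i)}$. The root has generation $0$ and $U=W=1$. A node is *active* if $T_i<m$ and it has not been processed. While there are active nodes, the following step is repeated.

1. The **schedule** picks an active node $i$.
2. The **rule** produces a random finite list of positive weights $(U_j)_{j\in\mathrm{ch}(i)}$, possibly empty, whose sum has conditional expectation $U_iW_i$.
3. The children's states are drawn independently from $P_{T_i}(X_i,\cdot)$. Node $i$ is now processed and is never revisited.

The run is finite, because the tree is locally finite and has bounded depth. Its *work* is the number of non-root nodes, and its output is

$$\hat Z=\sum_{T_i=m}U_iW_i .$$

The rule and the schedule may use the whole history, including all states and likelihoods, and independent randomness. The schedule may also know the model. The rule knows the parameters of the problem, but learns the likelihood functions only through the history.

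A *Poisson rule* chooses $\mu_i>0$, creates $\mathrm{Poi}(\mu_i)$ children and sets $U_j=U_iW_i/\mu_i$. This is PTPF: in the notation of [4], $\mu_i=\Lambda_iW_i$ and $U_i=1/C_{\mathrm{pa}(i)}$. The general definition also covers the branching step of the particle cascade.

A schedule has **lag at most $L$** if it picks a node of generation $t$ only when no node of generation $\le t-L$ is active. Lag $1$ is the synchronised filter. A barrier after every $L$ generations enforces lag at most $L$, and $L=m-1$ imposes no restriction.

### 3.1 Masses and unbiasedness

For measurable $0\le f\le1$ and a node $i$ of generation $t$, put

$$v_i^f=\frac{U_iW_i}{z}\,\mathbb E_{\rm prior}\Big[f(X_{1:m})\prod_{s>t}\ell_s(X_s)\,\Big|\,X_{1:t}=X_{\mathrm{an}(i)}\Big].$$

We call $v_i=v_i^1=U_iW_ih_t(X_i)/z$ the *mass* of $i$. Masses are used only in the analysis. Let $M^f$ be the current sum of $v_i^f$ over the unprocessed nodes, including those of generation $m$, and write $M=M^1$.

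**Proposition 1.** *For every rule and schedule, $M^f$ is a nonnegative uniformly integrable martingale starting at $\pi(f)$. In particular,*

$$\mathbb E\sum_{T_i=m}U_iW_i\,f(X_{\mathrm{an}(i)})=z\,\pi(f).$$

*Proof.* At each step, the conditional expectation of $\sum_{j\in\mathrm{ch}(i)}v_j^f$ is $v_i^f$. Summing over the steps that process generation $t$, we see that generations $t$ and $t+1$ have the same expected total. The sum of $v_i^f$ over the whole tree is therefore integrable, and it dominates $M^f$. ∎

This is the standard argument, as in [4, 13]. The schedule thus affects only efficiency.

## 4. The Price of Asynchrony

Let $\mathrm{Cost}_L(m,R,\varepsilon)$ be the infimum of the numbers $w$ for which some rule satisfies

$$\mathbb E[\text{work}]\le w,\qquad \mathbb E\,|\hat Z/z-1|\le\varepsilon$$

for every model in $\mathcal M(m,R)$ and every schedule of lag at most $L$. This error is twice the total variation distance between the extended proposal and the extended target of particle MCMC. Put

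$$\Gamma=L\log(1+R^2/L).$$

For $L\ge2$ we have $\max\{2,2\log R\}\le\Gamma\le R^2$.

**Theorem 1.** *Let $R\ge2$, $2\le L<m$ and $0<\varepsilon\le c\,\Gamma^{-2}$. Then, up to absolute constants,*

$$\mathrm{Cost}_1(m,R,\varepsilon)\asymp\frac{Rm^2}{\varepsilon^2},\qquad \mathrm{Cost}_L(m,R,\varepsilon)\asymp\Gamma\,\frac{Rm^2}{\varepsilon^2}.$$

The range of $\varepsilon$ always includes $\varepsilon\le cR^{-4}$, so it does not shrink to zero as $m$ grows. Only the upper bound on $\mathrm{Cost}_L$ uses the factor $\Gamma^{-2}$, and we do not know whether it can be removed there.

### 4.1 The backlog rule

The rule either *admits* or *refuses* each node it receives. For each generation $t\ge1$ it keeps three running sums:

- $S_t$, the sum of $U_j$ over the nodes created so far;
- $A_t$, the sum of $U_j$ over the admitted nodes;
- $D_t$, the sum of $U_jW_j$ over the admitted nodes.

The *backlog* is

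$$B_t=1+\sum_{s=1}^t\log\Big(1+\frac{S_s-A_s}{R\,A_s}\Big),$$

with $B_t=\infty$ if some $A_s$ in the sum is zero. Let $\nu(t)$ be the largest power of $2$ dividing $t$, and fix a parameter $N$.

**Algorithm PTPF-b (PTPF with the backlog rule)**

```
{Initialize}
S_t := A_t := D_t := 0 for t ≥ 1;   D_0 := 1;   k := 0
Admit the root with μ := RN; create its children; add their U_j to S_1
{Main loop}
while there is an active node do
    Receive an active node i from the schedule;   t := T_i
    if B_{t-1} ≤ 8 log(N/ν(t)) then                          {Admit}
        A_t := A_t + U_i;   D_t := D_t + U_i W_i
        μ_i := RN · U_i W_i / (D_t B_t²)
    else                                                     {Refuse}
        k := k + 1;   μ_i := 1/(N k²)
    end if
    Create Poi(μ_i) children j, each with U_j := U_i W_i / μ_i
    Add their weights U_j to S_{t+1}
end while
```

We add one safeguard. A node is also refused if admitting it would raise the sum of $\mu_i$ over the admitted nodes of its generation above $80\Gamma RN$.

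The rule does not read the state or likelihood of a node until the schedule picks it. Simulation can therefore run in the background for arbitrary lengths of time. Only the counter update and the Poisson draw must be atomic. Computing $B_t$ takes $O(\log m)$ arithmetic operations with a tree of partial sums, and these are not counted as work.

**Theorem 2.** *Let $2\le L<m$ and $N\ge\Gamma^4m$. For every model in $\mathcal M(m,R)$ and every schedule of lag at most $L$, PTPF-b satisfies*

$$\mathbb E\,|\hat Z/z-1|\le C\sqrt{m/N},\qquad \mathbb E[\text{work}]\le C\,\Gamma RNm .$$

The proof is in Appendix B.1. It rests on the following observations.

- Without the factor $B_t^{-2}$, generation $t$ would produce about $RN$ children each time $D_t$ grows by a factor $e$.
- The number of such factors still to come lies roughly between $B_t$ and $\Gamma B_t$. Dividing by $B_t^2$ makes the total cost of order $\Gamma RN$, and adds noise only where there is little mass.
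- This relation could fail if a small population ran far ahead of the rest. The admission test prevents that.

### 4.2 The lower bound

**Theorem 3.** *Let $R\ge2$, $2\le L<m$ and $0<\varepsilon\le c$. Then*

$$\mathrm{Cost}_1(m,R,\varepsilon)\ge c\,\frac{Rm^2}{\varepsilon^2},\qquad \mathrm{Cost}_L(m,R,\varepsilon)\ge c\,\Gamma\,\frac{Rm^2}{\varepsilon^2}.$$

The proof is in Appendix B.2. It uses finite state spaces and one fixed schedule, which the rule may know in advance. The bounds also hold if $\varepsilon$ is the relative standard deviation, since that is a stronger requirement.

*Proof of Theorem 1.* Theorem 3 gives both lower bounds. Theorem 2 with $N=Cm/\varepsilon^2$ gives the upper bound for lag $L$.

For lag $1$, use the rule of [4], namely $\mu_i=\lambda_0U_iW_i/\sum_{T_j=T_i}U_jW_j$. Let $y_t$ be the total mass of generation $t$. By (2), each node of generation $t+1$ has mass at most $Ry_t/\lambda_0$. The compound Poisson variance formula gives $\mathbb Ey_{t+1}^2\le(1+R/\lambda_0)\mathbb Ey_t^2$. With $\lambda_0=2Rm/\varepsilon^2$, the variance of $\hat Z/z$ is at most $\varepsilon^2$ and the expected work is at most $\lambda_0m$. ∎

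## 5. Particle MCMC

Select a terminal node with probability proportional to $U_iW_i$. By Proposition 1, weighting the law of the run by $Y=\hat Z/z$ gives the selected path the distribution $\pi$. The Poisson Tree Metropolis–Hastings algorithm of [4] therefore remains valid under any fixed schedule. If $\mathbb E|Y-1|\le\varepsilon$ and $Y'$ is an independent copy of $Y$, its stationary acceptance probability is

$$\mathbb E\min(Y,Y')=1-\tfrac12\mathbb E|Y-Y'|\ge1-\varepsilon .$$

Theorem 2 does not bound the variance, because a refused node occasionally has a very heavy child. However, one run of PTPF-b supplies intensities for later runs which have small variance and need no communication between branches.

**Proposition 2.** *In the setting of Theorem 2, run PTPF-b once and freeze the final values $D_0,\dots,D_{m-1}$. With probability at least $1-Cm/N$, the Poisson rule $\mu_i=RN\,U_iW_i/D_{T_i}$ has expected work at most $\frac52R^2Nm$ and relative variance at most $5m/(4N)$. On the same event, the Poisson Tree Gibbs Sampler of [4] with this rule satisfies*

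$$\Pr(X'_{1:m}\in\cdot\mid X_{1:m}=x)\ge\Big(1+\frac{5m}{2N}\Big)^{-1}\pi(\cdot)\qquad\text{for all }x .$$

The proof is in Appendix B.3.

## Appendix A. Illustrative Example

The following informal calculation explains the formula for $\Gamma$. In each of $L$ consecutive generations, let the schedule hold back $x$ times as much inherited weight as it lets through, where $x=R/L$.

If the delayed nodes turn out to be worth $1/R$ times as much as the others, the part that got through represents a fraction $(1+x/R)^{-L}\ge1/e$ of $z$. The rule cannot exclude this, so it must spend a full population on that part.

If the delayed nodes are instead worth $R$ times as much, the fraction is only $(1+Rx)^{-L}=e^{-\Gamma}$. The schedule can then release the rest in about $\Gamma$ instalments, each multiplying the total by a constant. Any instalment might be the last one that matters, so each needs a full population.

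## Appendix B. Proofs

### B.1 Proof of Theorem 2

We begin with a deterministic fact.

**Lemma 1.** *Let $d_0=1$ and $d_{u+1}=d_u+\xi_u-b_{u+1}$ for $0\le u<t$, with all $d_u>0$ and $b_u\ge0$. Suppose that*

$$\Big|\sum_{u\in I}\xi_u\Big|\le\frac15\max_{u\in I}d_u \tag{3}$$

*for every interval $I\subseteq\{0,\dots,t-1\}$. Put $G=\sum_{u=1}^t\log(1+b_u/d_u)$. Then $d_u\le\frac54d_s$ for $s\le u\le t$, and*

$$G\le3+4\log(1/d_t),\qquad \log(1/d_t)\le1+6G .$$

*Proof.* The maximum $d^*$ of $d_s,\dots,d_t$ satisfies $d^*\le d_s+d^*/5$, which gives the first claim. Hence every partial sum of the $\xi_u$ starting at $s$ has absolute value at most $d_s/4$, and $d_u+b_u\le\frac54d_s$ for $u>s$.

Place a cut at $0$, and then at each first index where $d_u$ falls below half its value at the previous cut. For consecutive cuts $s<s'$, let $\Delta=\log(d_s/d_{s'})>\log2$, and let $Q$ be the contribution of $s<u\le s'$ to $G$.

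The indices $s<u<s'$ have $d_u\ge d_s/2$ and $\sum b_u\le\frac34d_s$, so they contribute at most $3/2$. Also

$$d_{s'}+b_{s'}=d_{s'-1}+\xi_{s'-1}\in[\tfrac25d_s,\tfrac54d_s].$$

Consequently $\Delta-1\le Q\le\Delta+\frac74\le4\Delta$.

Moreover $\sum_{s<u\le s'}b_u\ge d_s/4$. Since $\log(1+b/d)\ge b/(d+b)$, this gives $Q\ge1/5$, and hence $\Delta\le Q+1\le6Q$.

The indices after the last cut $s$ contribute at most $3/2$ to $G$, by the same argument, and $-\log\frac54\le\log(d_s/d_t)\le\log2$. Adding these bounds proves the lemma. ∎

Until Step 4 we analyse the algorithm without the safeguard.

At any moment, let $d_t$ be the mass of the admitted nodes of generation $t$, and $b_t$ the mass of its other existing nodes. Put $H_t=2-\log d_t$, which never increases during the run. An admitted step has the *increment* $\sum_{j\in\mathrm{ch}(i)}v_j-v_i$. Let $\xi_t$ be the sum of the increments so far in generation $t$.

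Since $v_i=U_ig_t(X_i)/z$, condition (1) gives

$$\frac1R\,\frac{S_t-A_t}{A_t}\le\frac{b_t}{d_t}\le R\,\frac{S_t-A_t}{A_t}. \tag{4}$$

By (2), every child $j$ of an admitted node of generation $t$ satisfies

$$v_j\le\frac{D_tB_t^2}{RN}\,\frac{\sup g_{t+1}}z\le\frac{d_tB_t^2}N . \tag{5}$$

Call a step in generation $t$ *regular* if all earlier steps were regular, no refused node has yet had a child, and, when $\mu_i$ is chosen,

$$d_s\le\tfrac54,\qquad \tfrac14B_s\le H_s\le12\,\Gamma B_s \tag{6}$$

for all $s<t$, and also for $s=t$ if the node is admitted. Regularity is decided before the children are drawn. The step at the root is regular.

**Step 1: refused mass.** Let $F$ be the total mass refused at regular steps. If such a step occurs in generation $t$, then $H_{t-1}\ge B_{t-1}/4>2\log(N/\nu(t))$. That is,

$$d_{t-1}<\delta_t:=e^2\nu(t)^2/N^2.$$

The refused node was therefore born at an admitted step after which $d_{t-1}<\delta_t$. The parents at all such steps have total mass at most $\delta_t$, so their children have expected total mass at most $\delta_t$. Since $\sum_{t<m}\nu(t)^2\le\sum_{2^k\le m}(m/2^k)4^k\le2m^2$,

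$$\mathbb EF\le2e^2(m/N)^2. \tag{7}$$

The probability that any refused node has a child is at most $\sum_k1/(Nk^2)\le2/N$.

**Step 2: fluctuations.** For an integer $n\ge1$ and an interval $I\subseteq\{0,\dots,m-1\}$, let $\xi_I^n$ be the running sum of the increments at regular admitted steps in generations $u\in I$ at which $H_u\ge n$.

The parents at these steps have total mass at most $|I|e^{2-n}$. By (5) and (6), each child has mass at most

$$16e^{2-H_u}H_u^2/N\le\theta_n:=Cn^2e^{-n}/N .$$

Each increment is a centred compound Poisson variable. Since $e^x-1-x\le x^2$ for $|x|\le1$, its conditional moment generating function is at most $\exp(\gamma^2\theta_nv_i)$ for $|\gamma|\le1/\theta_n$. For $0<a\le1$, apply the maximal inequality to the resulting supermartingales with $\gamma=\pm a/(2e^2\theta_n|I|)$. This gives

$$\Pr\Big(\sup|\xi_I^n|\ge ae^{-n}\Big)\le2\exp\Big(-\frac{c\,a^2N}{n^2|I|}\Big), \tag{8}$$

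where the supremum is over the run.

As $m\le N\Gamma^{-4}$, there is an absolute constant $C_0$ such that

$$\min\{m,\,2Ne^{-n/(96\Gamma)}\}\le(N\Gamma^{-4})^{3/4}\big(2Ne^{-n/(96\Gamma)}\big)^{1/4}\le w_n:=C_0N/n^3. \tag{9}$$

Let $\Omega$ be the event that no refused node has a child, that $F\le1/4$, and that

$$\sup|\xi_I^n|\le\tfrac1{30}\,(|I|/w_n)^{1/4}e^{-n}$$

for all $n\ge1$ and all dyadic intervals $I\subseteq\{0,\dots,m-1\}$ with $|I|\le w_n$.

By (8), the last condition fails for a given pair $(n,I)$ with probability at most

$$2\exp\big(-cn(w_n/|I|)^{1/2}\big)\le Cn^{-6}(|I|/w_n)^3.$$

There are at most $m/2^k$ dyadic intervals of length $2^k$. The sum over $I$ is thus at most $Cmn^{-6}/w_n\le Cm/(Nn^3)$. Together with Step 1, this gives

$$\Pr(\Omega^c)\le Cm/N. \tag{10}$$

Every interval is a disjoint union of dyadic intervals with at most two of each length. Hence, on $\Omega$,

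$$\sup|\xi_I^n|\le e^{-n}/2\qquad\text{for every interval }I\text{ with }|I|\le w_n. \tag{11}$$

**Step 3: on $\Omega$, every step is regular.** Suppose not. Consider the moment when $\mu_i$ is chosen at the first irregular step, in generation $t\ge1$. Put $t'=t$ if $i$ is admitted and $t'=t-1$ otherwise. All proper ancestors of $i$ were admitted. So $d_0,\dots,d_{t'}$ are positive, and $d_{u+1}=d_u+\xi_u-b_{u+1}$ for $u<t'$. We prove two claims about this moment.

*(a) If $s\le t'$ and (3) holds for all intervals in $\{0,\dots,s-1\}$, then (6) holds at $s$.*

Apply Lemma 1 to $d_0,\dots,d_s$. Let $\beta_u$ be the $u$th logarithm in the definition of $B_s$. By (4),

$$\beta_u\le\log(1+b_u/d_u)\le\log\big(1+R^2(e^{\beta_u}-1)\big)\le\beta_u+\log(1+R^2\beta_u).$$

The first inequality gives $B_s\le1+G\le4H_s$. The lemma also gives $d_s\le5/4$.

For the remaining bound we split $G$. Generations $u\le t-L$ have no active nodes, so their $b_u$ sum to at most $F\le1/4$. For such $u\le s$ we have $d_u\ge1-\frac14-\frac14$, so they contribute at most $1/2$ to $G$. At most $L$ indices remain. By concavity they contribute at most

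$$B_s-1+L\log(1+R^2B_s/L)\le B_s-1+\Gamma B_s .$$

Thus $G\le2\Gamma B_s-\frac12$, and $H_s\le3+6G\le12\Gamma B_s$.

*(b) An interval $I\subseteq\{0,\dots,t-1\}$ satisfies (3) if every $u\in I$ satisfies*

$$H_u\le96\,\Gamma\log\big(N/\nu(u+1)\big). \tag{12}$$

Let $n=\lfloor\min_IH_u\rfloor$. Each $d_u$ with $u<t$ last changed at a regular step, so $d_u\le5/4$ and $n\ge1$. Among any $|I|$ consecutive positive integers, one has $\nu>|I|/2$. Hence (12) and (9) give $|I|\le w_n$.

All earlier steps were regular and $H_u$ never increases, so $\sum_I\xi_u=\xi_I^n$. Since $\max_Id_u>e^{1-n}$, inequality (11) implies (3).

We now combine the claims. For $u\le t-2$, the ancestor of $i$ in generation $u+1$ was admitted at a regular step. The admission test and (6) gave (12) at that step, and (12) has remained true since. Claims (b) and (a) therefore give (6) for all $s\le t-1$.

If $i$ is admitted, its own admission test and (6) at $s=t-1$ give (12) for $u=t-1$. Applying (b) and (a) again gives (6) at $s=t$. So the step is regular, a contradiction.

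**Step 4: work.** Work on $\Omega$, fix $t$, and put $\bar h=\sup h_t/z$. By (2),

$$d_t\le\bar hD_t\le Rd_t\le5R/4.$$

Group the admitted steps of generation $t$ by the integer $k$ for which $e^{-k-1}<\bar hD_t\le e^{-k}$ after admission. Only values $k>-1-\log(5R/4)$ occur. Within a group, $\sum U_iW_i/D_t\le e$. Also $H_t\ge k$, so $B_t\ge\max\{1,k/(12\Gamma)\}$. Therefore

$$\sum\mu_i\le eRN\sum_{k>-1-\log(5R/4)}\max\Big\{1,\frac k{12\Gamma}\Big\}^{-2}\le eRN\,(24\Gamma+\log R+4)\le80\,\Gamma RN .$$

The safeguard thus never acts on $\Omega$. The algorithms with and without it can be coupled to agree on $\Omega$. With the safeguard, the expected work is $\mathbb E\sum_i\mu_i\le80\Gamma RNm+2/N$.

**Step 5: error.** Let $\Xi$ be the final value of $\xi^1_{\{0,\dots,m-1\}}$, which collects the increments at all regular admitted steps. Martingale increments are orthogonal, so $\mathbb E\Xi^2\le em\theta_1\le Cm/N$.

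On $\Omega$ we have $\hat Z/z=1+\Xi-F$. The algorithm with the safeguard is unbiased by Proposition 1. Using (7) and (10),

$$\mathbb E|\hat Z/z-1|=2\,\mathbb E(1-\hat Z/z)_+\le2\big(\Pr(\Omega^c)+\mathbb E|\Xi|+\mathbb EF\big)\le C\sqrt{m/N}.\qquad∎$$

### B.2 Proof of Theorem 3

We use Burkholder's weak-type inequalities [3]. There is an absolute constant $\kappa$ with the following property. Suppose a martingale starts at $0$, has increments $\Delta_n$, and has $L^1$ norm at most $\varepsilon$ at all times. Then, for predictable $e_n\in\{0,1\}$ and $a>0$,

$$\Pr\Big(\sum_n\Delta_n^2>a^2\Big)\le\frac{\kappa\varepsilon}a,\qquad \Pr\Big(\sup_k\Big|\sum_{n\le k}e_n\Delta_n\Big|>a\Big)\le\frac{\kappa\varepsilon}a. \tag{13}$$

**Step 1: parameters.** If $R<100$, take $K=1$ and $J=0$. Otherwise take

$$K=\big\lfloor\min\{(L+1)/3,\ R^2/10^4\}\big\rfloor\ge1,$$

and let $J\ge1$ be the largest integer with

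$$100^J\le\min\{R,\ R^2/(100K)\}. \tag{14}$$

In both cases $3K\le L+1\le m$, and

$$KJ+1\ge c\,\Gamma. \tag{15}$$

Indeed, if $R<100$ or $L\ge R^2/10^4$, this follows from $\Gamma\le R^2$. Otherwise $x=R^2/L>10^4$ and $L/6\le K\le L$. The right side of (14) is then at least $\sqrt x$, so $J\ge c\log(1+x)$.

**Step 2: models.** A model consists of $n=\lfloor m/(3K)\rfloor$ independent blocks of $3K$ generations. Any remaining generations have one state and likelihood $1$. Note that $nK\ge m/6$. Block $p$ has a hidden index $r_p\in\{0,\dots,KJ\}$.

We describe a block with index $r$, numbering its generations $1,\dots,3K$. For $k=1,\dots,K$, the *mark* $X_{2k-1}\in\{0,\dots,J\}$ is independent of the past. Its probabilities are proportional to $1$ at $0$, and to $(100^j-100^{j-1})/R$ at $j\ge1$. Put $\ell_{2k-1}=1$, $X_{2k}=X_{2k-1}$ and $\ell_{2k}(0)=1$. For $j\ge1$, put

$$\ell_{2k}(j)=\begin{cases}R,&(k-1)J+j\le r,\\ 1,&(k-1)J<r<(k-1)J+j,\\ 1/R,&r\le(k-1)J.\end{cases}$$

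The last $K$ generations form the *tail* of the block. Each tail state is independently a *hit*, with probability $1/(R+1)$ and likelihood $R$, or a *miss*, with likelihood $1$.

Both $g_{2k-1}$ and $g_{2k}$ are proportional to $\ell_{2k}$, whose values lie in $\{1,R\}$ or in $\{1/R,1\}$. In the tail, $g_t$ is proportional to $\ell_t$. So all these models belong to $\mathcal M(m,R)$.

The *rank* of a node is the largest value of $(k-1)J+X_{2k-1}$ over the nonzero marks on its ancestral line within its block, including its own state. The rank is $0$ if there are no such marks. Rank does not decrease along a line within a block, and it is constant in the tail. We claim that

$$\pi(\text{the final rank in block }p\text{ equals }r_p)\ge0.97. \tag{16}$$

This is trivial if $J=0$. Otherwise, suppose $r_p=(k-1)J+j$ with $1\le j\le J$. By (14), the $k$th mark equals $j$ with posterior probability

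$$\frac{100^j-100^{j-1}}{100^j+(100^J-100^j)/R}\ge0.98 .$$

Each later mark is nonzero with posterior probability at most $100^J/R^2\le1/(100K)$. If $r_p=0$, this last bound applies to all marks. This proves (16).

**Step 3: the schedule.** After the root, the blocks are processed in order. Within a block, the nodes of generations $1,\dots,3K-1$ are processed in lexicographic order of (rank, generation), with ties broken by order of creation. Generation $3K$ is processed afterwards. The generations after the last block are processed in order. This schedule has lag at most $3K-1\le L$.

Let $\mathcal T_{p,r}$ be the set of tail nodes of rank $r$ in block $p$. It is complete before any node of rank greater than $r$ in that block is processed. Until then, every likelihood evaluated is the same for $r_p=r$ as for $r_p=KJ$. The transition kernels do not depend on $r_p$. Thus, with the other indices fixed,

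$$|\mathcal T_{p,r}|\text{ has the same law under }r_p=r\text{ and under }r_p=KJ. \tag{17}$$

**Step 4: the sets $\mathcal T_{p,r_p}$ are large.** Suppose the rule has error at most $\varepsilon$ on all these models. Fix the indices and a nonempty set $\mathcal A$ of blocks, and put $\mathcal T=\bigcup_{p\in\mathcal A}\mathcal T_{p,r_p}$. We show that

$$\mathbb E|\mathcal T|\ge c\,R\,|\mathcal A|^2K^2/\varepsilon^2. \tag{18}$$

Let $f_p$ be the indicator that the final rank in block $p$ differs from $r_p$. By Proposition 1, Doob's inequality and (16),

$$\Pr\big(\sup|M-1|\ge\tfrac14\big)\le4\varepsilon,\qquad \Pr\big(\sup M^{f_p}\ge\tfrac14\big)\le0.12 .$$

Fix a tail generation $s$ of block $p$. Consider the moment when the lexicographic processing of that block has finished with all pairs preceding $(r_p,s)$. Every unprocessed node then has rank above $r_p$, or has a final rank below $r_p$, or belongs to generation $s$ of $\mathcal T_{p,r_p}$. The nodes of the last kind therefore have total mass $M-M^{f_p}$.

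By Markov's inequality, with probability at least $0.76$ at least half of the blocks in $\mathcal A$ have $\sup M^{f_p}<1/4$. Hence, with probability at least $0.76-4\varepsilon$,

$$\sum_{i\in\mathcal T}v_i\ge|\mathcal A|K/4. \tag{19}$$

Now refine the filtration. At each step, first reveal the list of weights, and then reveal the children's states one at a time. Assign to an unrevealed child its conditional expected mass. The refined process $M-1$ is still a martingale with $L^1$ norm at most $\varepsilon$. Membership in $\mathcal T$ is known before a child's state is revealed.

The mean of a tail likelihood is $2R/(R+1)$. Revealing a tail node $i$ therefore changes $M$ by $+\rho v_i$ for a hit and by $-\rho v_i$ for a miss, where $\rho=(R-1)/(R+1)\ge1/3$.

Apply (13) with $a=10\kappa\varepsilon$. If $\varepsilon$ is below a small absolute constant, then with probability at least $1/2$ we have (19) together with

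$$\sum_{i\in\mathcal T}v_i^2\le(30\kappa\varepsilon)^2,\qquad\Big|\sum_{\text{hits in }\mathcal T}v_i-\sum_{\text{misses in }\mathcal T}v_i\Big|\le30\kappa\varepsilon\le\frac18 .$$

On this event the hits in $\mathcal T$ have total mass at least $|\mathcal A|K/16$. By the Cauchy–Schwarz inequality, there are at least $c|\mathcal A|^2K^2/\varepsilon^2$ of them. Each node of $\mathcal T$ is a hit with conditional probability $1/(R+1)$, so $\mathbb E|\mathcal T|$ equals $R+1$ times the expected number of hits. This proves (18).

**Step 5: averaging.** Put each block in $\mathcal A$ independently with probability $1/2$. Choose $r_p$ independently and uniformly for $p\in\mathcal A$, and set $r_p=KJ$ for $p\notin\mathcal A$. Let $\tau(p,r)$ be the expectation of $|\mathcal T_{p,r}|$ when $r_p=r$ and the other indices are random as described.

Averaging (18), and using $\mathbb E|\mathcal A|^2\ge n^2/4$, gives

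$$\frac1{2(KJ+1)}\sum_{p,r}\tau(p,r)\ge c\,\frac{Rm^2}{\varepsilon^2}.$$

By (17), the blocks outside $\mathcal A$ alone contribute at least $\frac12\sum_{p,r}\tau(p,r)$ to the average work. Some model therefore has expected work at least $c(KJ+1)Rm^2/\varepsilon^2$. Now (15) gives the bound for lag $L$.

With $K=1$ and $J=0$ the construction works for every $R\ge2$, and its schedule has lag $1$. This gives the bound on $\mathrm{Cost}_1$. ∎

### B.3 Proof of Proposition 2

We use the notation of B.1 for the first run. On $\Omega$, its final values satisfy $d_{m-1}=1+\xi^1_{\{0,\dots,m-2\}}-F$. By Chebyshev's inequality and (10), with probability at least $1-Cm/N$ the event $\Omega$ occurs and $d_{m-1}\ge1/2$. By Step 3, Lemma 1 applies at the last admission in generation $m-1$. Since the $d_t$ only increase and (6) continues to hold, their final values lie in $[\frac25,\frac54]$.

Fix such a first run. By (2), under the frozen rule every non-root node has mass at most $5/(4N)$, and

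$$\mu_i\le R^2Nv_i/d_{T_i}\le\tfrac52R^2Nv_i .$$

Each generation has expected mass $1$. This gives the bound on the work and, by the compound Poisson variance formula, the bound on the variance.

For the Gibbs sampler we use the two-path argument of [2]; see also [10]. In the conditional tree with reference path $x$, the Poisson children of the root generate an unconditional tree, independent of the rest. Apply to this tree the extended target identity of [4, Section 3.1]. It states that weighting a terminal node by its mass gives its path the law $\pi$ and leaves the remaining offspring Poisson. Hence

$$\Pr(X'_{1:m}\in\mathcal D\mid x)\ge\int_{\mathcal D}\pi(dx')\,\mathbb E_{x,x'}[z/\hat Z],$$

where $\mathbb E_{x,x'}$ refers to a tree with two prescribed paths that share only the root. The root contributes expected terminal mass $1$ through its Poisson children. Each of the $2m$ other prescribed nodes contributes its own mass. So $\mathbb E_{x,x'}[\hat Z/z]\le1+5m/(2N)$, and Jensen's inequality completes the proof. ∎

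## Appendix C. Comparison with Other Parallel Schemes

Branching against running sums of weights goes back at least to Grassberger's pruned-enriched Rosenbluth method [7], and it underlies the particle cascade [13]. Both compare a node with earlier arrivals in its own generation. PTPF-b also measures the weight still outstanding in earlier generations, in a way modelled on the product-limit estimator [9]. Its constants are not optimised, and we have not tested it numerically.

The schemes of [11, 14] reduce the communication within a resampling step, while the generations remain ordered. Herold, Götz and Schug [8] remove generations from approximate Bayesian computation by streaming importance reweighting. Golowich et al. [6] study synchronous filters under conditions related to (1), and prove a lower bound on the number of particles needed for sampling without lookahead. Theorem 3 concerns a different obstruction, which is absent at lag $1$. Its proof combines Burkholder's inequalities with two standard devices from the analysis of online algorithms, indistinguishable inputs and averaging over a random input.
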